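\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\renewcommand{\L}{\mathcal L}
\newcommand{\inner}[2]{\left\langle{#1},{#2}\right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Certainty Equivalence in the Adaptive LQ Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive LQ regulator with finitely many minimal regimes is considered, with a penalty on the limiting posterior added to the infinite horizon cost. For every continuous penalty, we determine the systems for which the certainty equivalent control has finite cost and is optimal from every initial condition. There are exactly two cases. In the first, the regimes are detectable, and the control affects the signal and the optimal feedback identically in all of them. In the second, the optimal feedback is a scaled isometric image of the signal, and the penalty is the corresponding multiple of the entropy, up to a term whose expectation no control can change. No rank condition on the signal and no form or regularity of the value function is assumed. A local necessary condition, valid for all bounded Borel penalties, and a finite horizon classification with process noise are also obtained.
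\end{abstract}

\noindent{\bf AMS classification.} 93E20, 93E35, 60G35, 49N10

\section{Introduction}
\label{intro}

In Bayesian adaptive control, a system operates in one of several regimes, and the controller learns about the regime $\theta$ from noisy observations $y$. What has been learned by time $t$ is recorded in the posterior
$$p_j(t)=P(\theta=j\mid y(s),0\le s\le t),\qquad j=1,\dots,N.$$
A control acts both on the state and on the rate of learning. This is the dual effect of Fel'dbaum \cite{F}.

The certainty equivalent control disregards the second action. It averages the optimal feedbacks of the individual regimes with the weights $p_j(t)$. For linear regimes and quadratic cost, it is the multiple model controller of \cite{DUL}. The question studied here is when this control is optimal.

Hijab \cite{H} adds the entropy $H$ of the limiting posterior to the cost, and tests one candidate for the value function, namely the average of the known-regime values plus $H$. His main theorem says that the candidate solves the Bellman equation when a partial isometry carries the signal to the optimal feedback. It gives the converse when one of the signal maps is surjective. This converse concerns only the candidate. It does not say whether the certainty equivalent control can be optimal with a different value function, or whether other penalties lead to other classes of systems.

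In this paper we answer both questions. We assume only that the control is optimal from every initial condition, we allow any continuous penalty, and we drop the surjectivity. We find that there are exactly two cases. One is classical separation, in which there is no dual effect. The other is Hijab's class, up to scale, and there the entropy is forced, apart from terms that the control cannot influence. If a system satisfies neither of the two algebraic conditions involved, then no bounded penalty makes the control optimal throughout any nonempty open set of initial conditions. Over a finite horizon, the method also applies to regimes driven by process noise.

The sufficiency of Hijab's condition comes from the Hessian of the entropy. Necessity comes from a different fact. If $\L_z$ is the generator of the posterior when the signals are frozen at $z=(z_1,\dots,z_N)$, then
\begin{equation}\label{commute}
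\L_z\L_{z'}=\L_{z'}\L_z
\end{equation}
for all $z,z'$. Optimality makes the excess cost satisfy an overdetermined linear system in the sense of distributions, and \eqref{commute} allows the unknown function to be eliminated from this system.

The use of entropy to obtain explicit solutions goes back to \cite{H87}, and Casiello and Loparo \cite{CL} found modified costs for which passive learning controls of this kind are optimal. The sufficiency of our second case is essentially the result of \cite{H}, and the sufficiency of the first follows the usual separation argument \cite{W}. Our main contribution is necessity. Taking commutators of filtering operators is an idea familiar from estimation algebras \cite{Br}.

Bar-Shalom and Tse \cite{BT} related certainty equivalence to the absence of a dual effect, for known linear dynamics in discrete time. Derpich and Y\"uksel \cite{DY} gave a counterexample to the necessity part of that result. Recently Wang, Ju and Hjalmarsson \cite{WJH} characterized, by a heat equation, the costs-to-go whose expectation is insensitive to the input in a static scalar Gaussian model. This gives a sufficient condition for certainty equivalence in one step of the Bellman recursion. Lemma \ref{first} below shows that, in the present setting, an insensitivity of a similar kind is necessary.

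\section{Overview}
\label{overview}

Let $N\ge2$. For $j=1,\dots,N$, let $(A_j,B_j,C_j)$ be a minimal (controllable and observable) system with state in $\R^{n_j}$, $n_j\ge1$, and input in $\R^i$. Let $G_j:\R^{n_j}\to\R^o$ be any linear map. Let $K_j$ be the positive definite solution of
\begin{equation}\label{ric}
0=C_j^*C_j+A_j^*K_j+K_jA_j-K_jB_jB_j^*K_j,
\end{equation}
and set $L_j=B_j^*K_j$. Then $A_j-B_jL_j$ is stable, and $L_j\ne0$ because $B_j\ne0$.

Let $X$ be the space of state ensembles $x=(x_1,\dots,x_N)$. We write $Ax$, $Bu$, $Gx$, $Lx$ for the $N$-tuples with entries $A_jx_j$, $B_ju$, $G_jx_j$, $L_jx_j$. Let $X_0\subset X$ be the reachable subspace of $(A,B)$. Let $S^N$ be the simplex of probabilities on $\{1,\dots,N\}$, with vertices $\delta_j$ and relative interior $S^N_\circ$, and let $H(p)=-\sum_jp_j\log p_j$.

The model is that of \cite{H}. The regime $\theta$ has distribution $p\in S^N$, and
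\begin{equation}\label{model}
\dot x(t)=Ax(t)+Bu(t),\quad x(0)=x,\qquad dy=G_\theta x_\theta(t)\,dt+dw.
\end{equation}
A control is a process $u$ that is progressively measurable for the filtration $\Y_t$ of $y$. It is {\em admissible} if there is a law $P$ of $(\theta,y)$ under which $\theta$ has distribution $p$, $u$ is locally square integrable, and $w$ is a Wiener process for the filtration $\sigma(\theta,\Y_t)$. This law is unique \cite[Theorem 4.3]{H}, and $E$ denotes its expectation. We put $z(t)=Gx(t)$ and $v(t)=Lx(t)$.

A {\em penalty} is a bounded Borel function $\Phi$ on $S^N$. The cost is
\begin{equation}\label{cost}
J_\Phi(x,p,u)=\frac12E\int_0^\infty\left(|C_\theta x_\theta(t)|^2+|u(t)|^2\right)dt+E\,\Phi(p(\infty)).
\end{equation}
The penalties in \cite{H} are $0$ and positive multiples of $H$. The {\em certainty equivalent control} is
\begin{equation}\label{ce}
u(t)=-\sum_{j=1}^Np_j(t)L_jx_j(t).
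\end{equation}
It is always admissible (\S\ref{excess}). We say {\em certainty equivalence holds at $(x,p)$} if \eqref{ce} has finite cost and minimizes $J_\Phi(x,p,\cdot)$ over all admissible controls.

Three definitions are needed to state the results. Regimes $j$ and $k$ are {\em equivalent}, $j\sim k$, if
\begin{equation}\label{equiv}
G_jA_j^mB_j=G_kA_k^mB_k,\qquad L_jA_j^mB_j=L_kA_k^mB_k,\qquad m\ge0.
\end{equation}
The system is {\em neutral} if all its regimes are equivalent. This is so, for example, when only the initial state is uncertain.

The system is {\em conformal with factor $c>0$} if
\begin{equation}\label{conf}
L_j^*L_k=c\,G_j^*G_k,\qquad j,k=1,\dots,N.
\end{equation}
This says that $\sum_jG_jx_j\mapsto c^{-1/2}\sum_jL_jx_j$ is a well defined isometry. Thus \eqref{conf} holds iff $L_j=\sqrt c\,FG_j$ for all $j$, where $F$ is a partial isometry that is isometric on the span of the ranges of the $G_j$. For $c=1$ this is the condition of \cite[Theorem 7.4]{H}, where isometry on that span must be understood.

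For $I\subset\{1,\dots,N\}$, let $p(I)=\sum_{j\in I}p_j$, and let $p^I$ be $p$ conditioned on $I$. A function $\Psi$ on $S^N$ {\em splits} over a partition of $\{1,\dots,N\}$ if
\begin{equation}\label{split}
\Psi(p)=\sum_Ip(I)\Psi(p^I),\qquad p\in S^N,
\end{equation}
where the sum is over the blocks with $p(I)>0$. Every function splits over the partition with one block. Only affine functions split over the partition into points.

Our main result (Theorem \ref{main}) is that, for continuous $\Phi$, certainty equivalence holds at every $(x,p)$ if and only if at least one of the following is true.
\begin{enumerate}
\item[(a)] The system is neutral and every $(A_j,G_j)$ is detectable.
\item[(b)] The system is conformal with some factor $c$, and $\Phi-cH$ splits over the equivalence classes.
\end{enumerate}
In particular, if the transfer functions $G_j(s-A_j)^{-1}B_j$ are distinct, then the system must be conformal and $\Phi$ must be $cH$ plus an affine function.

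The algebraic part of this conclusion is local (Theorem \ref{rigid}). If certainty equivalence holds on a nonempty open set, for some penalty, then the system is neutral or conformal. For instance, suppose $G_1B_1\ne G_2B_2$ and the rank of $G_1$ exceeds the number of inputs. Then, whatever the penalty, certainty equivalence fails on a dense set. The conclusion about $\Phi$ is not local, as an example in \S\ref{cesec} shows.

In \S\ref{noise} we prove the corresponding results over a finite horizon, with process noise and arbitrary nonnegative terminal weights. In \S\ref{explicit} we return to the Bellman equation and remove the surjectivity assumption from the algebraic theorems of \cite{H}. We also show that a nonnegative solution equal to $H$ at $x=0$ need not be the value function, contrary to a conjecture made there. For this reason our proofs work with the cost itself.

\section{Filtering Equations}
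\label{filtering}

Let $a=(a_1,\dots,a_N)$ be a tuple of vectors in one euclidean space. We call $a$ {\em constant} if its entries are equal. Given $p\in S^N$ and a second tuple $z$, let $\hat a=\sum_jp_ja_j$ and
$$
\Var(a)=\sum_jp_j|a_j-\hat a|^2=\sum_{j<k}p_jp_k|a_j-a_k|^2,\qquad
\Cov(a,z)=\sum_jp_j(a_j-\hat a)(z_j-\hat z)^*.
$$
For processes, these are formed with $p(t)$. Thus \eqref{ce} reads $u=-\hat v$. The Hilbert--Schmidt norm is denoted $\|\cdot\|$.

We use the following facts from \cite[Theorems 5.1--5.4]{H}. They hold whenever $dy=z_\theta\,dt+dw$ with $w$ as above and the $z_j$ are continuous $\Y_t$ adapted processes. First,
\begin{equation}\label{bayes}
p_j(t)=\frac{p_j\ell_j(t)}{\sum_kp_k\ell_k(t)},\qquad
\log\ell_j(t)=\int_0^t\inner{z_j}{dy}-\frac12\int_0^t|z_j|^2\,ds.
\end{equation}
Second, $\nu(t)=y(t)-\int_0^t\hat z\,ds$ is a $\Y_t$ Wiener process, and
\begin{equation}\label{filter}
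dp_j=p_j\inner{z_j-\hat z}{d\nu}.
\end{equation}
Third, the bounded martingale $p(t)$ converges, and
\begin{equation}\label{entropy}
H(p)-E\,H(p(T))=\frac12E\int_0^T\Var(z)\,dt,\qquad T\le\infty.
\end{equation}
By \eqref{bayes}, on the event $\theta=k$,
\begin{equation}\label{ratio}
\frac{\ell_j(t)}{\ell_k(t)}=\exp\left(\int_0^t\inner{z_j-z_k}{dw}-\frac12\int_0^t|z_j-z_k|^2\,ds\right).
\end{equation}

For a fixed tuple $z$ in $\R^o$, let
$$\L_zf=\frac12\sum_{j,k}p_jp_k\inner{z_j-\hat z}{z_k-\hat z}\frac{\partial^2f}{\partial p_j\partial p_k}.$$
This operator differentiates only along the simplex, so it acts on distributions on $S^N_\circ$. It is quadratic in $z$, and it is unchanged when a constant tuple is added to $z$. When the signals $z_j(t)$, $0\le t\le T$, are deterministic and continuous, we call $\Gamma f(p)=E\,f(p(T))$ their {\em transition operator}.

\begin{lemma}\label{ops}
For all tuples $a$, $z$, $z'$, \eqref{commute} holds, and
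\begin{equation}\label{formulas}
\L_zH=-\frac12\Var(z),\qquad \L_z\Var(a)=-\|\Cov(a,z)\|^2.
\end{equation}
If $f$ is bounded and Borel and $\L_zf=0$ in distributions on $S^N_\circ$, then $\L_z\Gamma f=0$ for every transition operator $\Gamma$.
\end{lemma}

\begin{proof}
The Hessian of $H$ is $-\delta_{jk}/p_j$, and the Hessian of $\Var(a)=\sum_jp_j|a_j|^2-|\hat a|^2$ is $-2\inner{a_j}{a_k}$. This gives \eqref{formulas}.

Extend a function $f$ on $S^N_\circ$ to the positive orthant so that it is homogeneous of degree one, and define its {\em lift} by $\tilde f(\xi)=f(e^{\xi_1},\dots,e^{\xi_N})$, $\xi\in\R^N$. For smooth $f$, Euler's relation gives $\sum_kp_k\,\partial^2f/\partial p_j\partial p_k=0$, so $\hat z$ may be deleted from the formula for $\L_zf$. Hence, with $D_j=\partial/\partial\xi_j$,
\begin{equation}\label{lift}
\widetilde{\L_zf}=\frac12\left(\sum_{j,k}\inner{z_j}{z_k}D_jD_k-\sum_j|z_j|^2D_j\right)\tilde f.
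\end{equation}
By approximation, this holds in distributions for locally integrable $f$. The operators on the right have constant coefficients, which proves \eqref{commute}.

By Girsanov's theorem and \eqref{bayes},
\begin{equation}\label{conv}
\widetilde{\Gamma f}(\xi)=E^W\tilde f(\xi+\log\ell(T)),
\end{equation}
where $y$ is a Wiener process under $W$. This is a convolution with a Gaussian measure, possibly degenerate. Since $|\tilde f(\xi)|\le\sup|f|\sum_je^{\xi_j}$, Fubini's theorem shows that it commutes with the operator in \eqref{lift}.
\end{proof}

\begin{lemma}\label{liouville}
Let $g$ be a tuple in $\R^o$. If $\Psi$ is continuous on $S^N$ and $\L_g\Psi=0$ in distributions on $S^N_\circ$, then $\Psi$ splits over the level sets of $j\mapsto g_j$.
\end{lemma}

\begin{proof}
Take the signals $z_j(t)\equiv g_j$. Under $W$, $\log\ell(t)$ is a Brownian motion with drift, whose generator is the operator in \eqref{lift} with $z=g$. This operator annihilates the mollifications of $\tilde\Psi$, which grow at most exponentially, as do their derivatives. Apply Ito's formula to them and pass to the limit. By \eqref{conv}, this gives $\Psi(p)=E\,\Psi(p(t))$ for $p\in S^N_\circ$ and $t\ge0$.

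By \eqref{ratio}, $p(t)\to p^I$ almost surely, where $I$ is the level set containing $\theta$. This proves \eqref{split} on $S^N_\circ$, and continuity extends it to $S^N$.
\end{proof}

\begin{lemma}\label{indep}
Fix $(x,p)$ and $T\le\infty$. If $\Psi$ is continuous and splits over the equivalence classes, then $E\,\Psi(p(T))$ is the same for all admissible controls. If the system is neutral, so is $E\int_0^T\Var(v)\,dt$.
\end{lemma}

\begin{proof}
If $j\sim k$, variation of constants gives
\begin{equation}\label{free}
z_j-z_k=G_je^{A_jt}x_j-G_ke^{A_kt}x_k,\qquad v_j-v_k=L_je^{A_jt}x_j-L_ke^{A_kt}x_k.
\end{equation}
Let $I(\theta)$ be the class of $\theta$. By \eqref{ratio} and \eqref{free}, $p(t)^{I(\theta)}$ is a function of $(\theta,w)$ that does not involve $u$, so its law does not depend on $u$. For finite $T$, conditioning on $\Y_T$ and using \eqref{split} gives $E\,\Psi(p(T)^{I(\theta)})=E\,\Psi(p(T))$. The case $T=\infty$ follows by bounded convergence. If the system is neutral, then $p(t)^{I(\theta)}=p(t)$ and \eqref{free} holds for all $j,k$, which gives the last statement.
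\end{proof}

\section{The Excess Cost}
\label{excess}

We express the cost as an excess over the known-regime cost, and derive the equations that optimality of \eqref{ce} imposes on this excess. Let
$$U_{ce}(x,p)=\frac12\sum_jp_j\inner{K_jx_j}{x_j},\qquad h(x,p)=\frac12\Var(Lx).$$

\begin{lemma}\label{square}
For every admissible control, whether or not its cost is finite,
\begin{equation}\label{identity}
J_\Phi(x,p,u)=U_{ce}(x,p)+\frac12E\int_0^\infty\left(|u+\hat v|^2+\Var(v)\right)dt+E\,\Phi(p(\infty)).
\end{equation}
If the cost is finite, then $x_\theta(t)\to0$ almost surely.
\end{lemma}

\begin{proof}
By \eqref{ric}, along each path,
$$\int_0^T\left(|C_\theta x_\theta|^2+|u|^2\right)dt+\inner{K_\theta x_\theta(T)}{x_\theta(T)}
=\inner{K_\theta x_\theta(0)}{x_\theta(0)}+\int_0^T|u+v_\theta|^2\,dt.$$
If either integral stays bounded, then $x_\theta$ solves a stable linear equation with square integrable forcing. For the left integral this follows by output injection, and for the right from the stability of $A_\theta-B_\theta L_\theta$. In that case $x_\theta(T)\to0$. Hence the identity always holds at $T=\infty$ without its terminal term. Now take expectations, and use $E(|u+v_\theta|^2\mid\Y_t)=|u+\hat v|^2+\Var(v)$.
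\end{proof}

For $e\in\R^i$, consider the feedback $u=e-\hat v$. Under Wiener measure, the state equation and \eqref{bayes} form a system for $(x,\log\ell)$ with locally Lipschitz coefficients. Since $|\hat v|\le\max_j|L_jx_j|$, the state has a deterministic bound on each bounded time interval. So there is a unique global solution. Girsanov's theorem defines consistent laws on the finite horizons, and these extend to a law $P$. Thus the feedback is admissible. The same construction applies if one switches to \eqref{ce} at a $\Y_t$ stopping time, either from this feedback or from a bounded deterministic control.

By \eqref{filter}, under this feedback $(x(t),p(t))$ is a diffusion with smooth coefficients and generator $\A+\partial_{Be}$, where
$$\A=\L_{Gx}+\inner{Ax-B\hat v}{\nabla}.$$
Here $\nabla$ is the gradient in $x$, and $\partial_r=\inner{r}{\nabla}$. Define the {\em excess cost}
\begin{equation}\label{R}
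R(x,p)=E\int_0^\infty h(x(t),p(t))\,dt+E\,\Phi(p(\infty)),
\end{equation}
computed with $e=0$. By \eqref{identity}, the cost of \eqref{ce} is $U_{ce}+R$. The first term in \eqref{R} is an increasing limit of continuous functions, so it is lower semicontinuous. The second is bounded and Borel. As $R$ need not be continuous, we use the following form of Dynkin's formula.

\begin{lemma}\label{dynkin}
Let $O$ be an open ball in a euclidean space. Let $q(t)$ solve a stochastic differential equation with coefficients smooth near $\bar O$ and generator $\mathcal D$, and let $\tau$ be its exit time from $O$. Let $f$ be bounded and Borel on $\bar O$, and let $k$ be smooth near $\bar O$. If
$$f(q)\le E_q\left(f(q(t\wedge\tau))+\int_0^{t\wedge\tau}k(q(s))\,ds\right),\qquad q\in O,\ t>0,$$
then $\mathcal Df+k\ge0$ in distributions on $O$.
\end{lemma}

\begin{proof}
Extend the coefficients and $k$ from $\bar O$ to smooth functions of compact support, extend $f$ by zero, and let $T_t$ be the resulting semigroup. For test functions $\varphi,\psi$, Kolmogorov's backward equation gives
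$$\int\varphi\,(T_t\psi-\psi)\,dq=\int_0^t\int(\mathcal D^*\varphi)\,T_s\psi\,dq\,ds.$$
Both sides are integrals of $\psi$ against finite signed measures, so the identity also holds with $\psi=f$. It shows first that $\int\varphi\,T_sf\to\int\varphi f$ as $s\to0$, for every test function $\varphi$. Applying this to $\mathcal D^*\varphi$, it then shows that
$$\frac1t\int\varphi\,(T_tf-f)\,dq\to\int f\,\mathcal D^*\varphi\,dq.$$
A fourth moment estimate gives $P_q(\tau\le t)=O(t^2)$ uniformly on compact subsets of $O$. So the hypothesis implies $T_tf-f+tk\ge-o(t)$ uniformly on such sets. Multiply by a test function $\varphi\ge0$ supported in $O$, integrate, divide by $t$, and let $t\to0$.
\end{proof}

\begin{lemma}\label{first}
Let $Z$ be $X$ or $X_0$. Suppose certainty equivalence holds, and $R$ is bounded, on an open subset of $Z\times S^N_\circ$. Then, in distributions on that set,
\begin{equation}\label{system}
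\partial_{Be}R=0\quad(e\in\R^i),\qquad \L_{Gx}R+\inner{Ax}{\nabla R}+h=0.
\end{equation}
\end{lemma}

\begin{proof}
A state that starts in $Z$ remains in $Z$ under every control. Take a ball whose closure lies in the given set, and let $\tau$ be the exit time. Use $u=e-\hat v$ until $\sigma=t\wedge\tau$, and \eqref{ce} afterwards. By optimality, \eqref{identity}, and the strong Markov property,
$$R(x,p)\le E\left(R(x(\sigma),p(\sigma))+\int_0^\sigma\left(h+\frac12|e|^2\right)ds\right),$$
with equality when $e=0$. Lemma \ref{dynkin}, applied to $R$, and also to $-R$ when $e=0$, gives
$$\A R+h=0,\qquad \A R+\partial_{Be}R+h+\frac12|e|^2\ge0.$$
Hence $\partial_{Be}R+|e|^2/2\ge0$. Replace $e$ by $\pm\epsilon e$, divide by $\epsilon$, and let $\epsilon\downarrow0$. This gives $\partial_{Be}R=0$. It follows that $\inner{B\hat v}{\nabla R}=0$, and $\A R+h=0$ becomes the second equation.
\end{proof}

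\section{Rigidity}
\label{rigidity}

We now eliminate $R$ from \eqref{system}. Suppose the system is not neutral. Let $m\ge0$ be the least integer for which there is an $e\in\R^i$ such that $GA^mBe$ and $LA^mBe$ are not both constant tuples. Fix such an $e$, and set
\begin{equation}\label{r}
r=A^mBe\in X_0,\qquad g=Gr,\qquad a=Lr.
\end{equation}

\begin{lemma}\label{second}
If $R$ satisfies \eqref{system} on a nonempty open subset of $Z\times S^N_\circ$, then on that set
\begin{equation}\label{LgR}
\L_gR=-\frac12\Var(a).
\end{equation}
Moreover $g$ is not constant.
\end{lemma}

\begin{proof}
Suppose $b\in Z$ and $\partial_bR=0$. Differentiating the second equation in \eqref{system} gives
\begin{equation}\label{once}
(\partial_b\L_{Gx})R+\partial_{Ab}R+\partial_bh=0,
\end{equation}
where $\partial_b\L_{Gx}$ is obtained by differentiating the coefficients. If $Gb$ and $Lb$ are constant, the first and last terms vanish, so $\partial_{Ab}R=0$. Starting from $b=Be$ and using the minimality of $m$, we obtain $\partial_rR=0$.

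Now take $b=r$ in \eqref{once} and apply $\partial_r$ again. The middle term gives $\partial_{Ar}\partial_rR=0$. Since $\L_{Gx}$ and $h$ are quadratic in $x$, what remains is $2\L_gR+\Var(a)=0$.

If $g$ were constant, then $\L_g=0$, so $\Var(a)=0$ at an interior $p$. Then $a$ would also be constant, contrary to the choice of $r$.
\end{proof}

\begin{theorem}\label{rigid}
Let $\Phi$ be bounded and Borel. If certainty equivalence holds on a nonempty open subset of $X\times S^N$, then the system is neutral or conformal.
\end{theorem}

\begin{proof}
Assume the system is not neutral. The first term in \eqref{R} is finite and lower semicontinuous on the open set. By Baire's theorem, $R$ is bounded on a smaller nonempty open set, which we may take inside $X\times S^N_\circ$. There Lemmas \ref{first} and \ref{second} apply.

Apply $\L_g$ to the second equation in \eqref{system}. It commutes with $\inner{Ax}{\nabla}$ and, by \eqref{commute}, with $\L_{Gx}$. By \eqref{LgR}, the result is
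$$-\frac12\L_{Gx}\Var(a)+\frac12\L_g\Var(Lx)=0.$$
By \eqref{formulas}, this says
\begin{equation}\label{cov}
\|\Cov(a,Gx)\|^2=\|\Cov(Lx,g)\|^2.
\end{equation}
Both sides are polynomials, so \eqref{cov} holds for all $x\in X$ and all real $p$ with $\sum_jp_j=1$. The left side equals
$$\sum_{j,k}p_jp_k\inner{a_j-\hat a}{a_k-\hat a}\inner{G_jx_j}{G_kx_k},$$
and the right side has the same form with $g,L$ in place of $a,G$. Comparing the blocks of these quadratic forms in $x$, and cancelling $p_jp_k$, gives
$$\inner{a_j-\hat a}{a_k-\hat a}\,G_j^*G_k=\inner{g_j-\hat g}{g_k-\hat g}\,L_j^*L_k,\qquad j,k=1,\dots,N.$$
Choose $l,n$ with $g_l\ne g_n$. Replace $p$ by $p+\lambda(\delta_l-\delta_n)$ and compare the coefficients of $\lambda^2$. This yields \eqref{conf} with
\begin{equation}\label{c}
c=\frac{|a_l-a_n|^2}{|g_l-g_n|^2}.
\end{equation}
Finally $c>0$, because $L_j\ne0$.
\end{proof}

\section{Certainty Equivalence}
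\label{cesec}

By Theorem \ref{rigid}, only neutral and conformal systems remain. We treat them in turn.

\begin{lemma}\label{neutral}
Let the system be neutral and $\Phi$ continuous. Then certainty equivalence holds at every $(x,p)$ iff every $(A_j,G_j)$ is detectable.
\end{lemma}

\begin{proof}
By Lemma \ref{indep}, the only term in \eqref{identity} that depends on the control is $\frac12E\int|u+\hat v|^2dt$. So \eqref{ce} is a minimizer, and it remains to decide when $E\int_0^\infty\Var(v)\,dt$ is finite.

Assume detectability. Fix $j\ne k$ with $p_jp_k>0$, and put $\zeta=z_j-z_k$, $\eta=v_j-v_k$. Since $(A_k,B_k)$ is controllable, there is $b\in X_0$ with $b_k=x_k$. By neutrality, replacing $x$ by $x-b$ does not change \eqref{free}. Hence $\zeta=G_j\chi$ and $\eta=L_j\chi$, where $\chi(t)=e^{A_jt}(x_j-b_j)$. Choose $\Lambda$ with $A_j-\Lambda G_j$ stable. From $\dot\chi=(A_j-\Lambda G_j)\chi+\Lambda\zeta$ and Young's inequality, there is $\kappa>0$ with
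$$\int_0^t|\eta|^2\,ds\le\kappa\left(1+\int_0^t|\zeta|^2\,ds\right),\qquad t\ge0.$$
Since $\zeta$ is deterministic, \eqref{ratio} gives
$$E(p_j(t)p_k(t))=E(p_j(t);\theta=k)\le E\left(\sqrt{\frac{p_j(t)}{p_k(t)}};\theta=k\right)=\sqrt{p_jp_k}\,\exp\left(-\frac18\int_0^t|\zeta|^2\,ds\right).$$
Therefore
$$\int_0^\infty E(p_j(t)p_k(t))|\eta|^2\,dt\le e^{1/8}\int_0^\infty|\eta|^2\exp\left(-\frac1{8\kappa}\int_0^t|\eta|^2\,ds\right)dt\le8\kappa e^{1/8}.$$
Summing over pairs shows the cost is finite.

If $(A_j,G_j)$ is not detectable, choose $x_j$ with $G_je^{A_jt}x_j\equiv0$ and $e^{A_jt}x_j\not\to0$. Let $x_k=0$ for $k\ne j$, and let $p\in S^N_\circ$. By \eqref{free} all signals agree, so $p(t)\equiv p$. Also $v_j-v_k=L_je^{A_jt}x_j$ for $k\ne j$. This is not square integrable, since otherwise the stability of $A_j-B_jL_j$ would force $e^{A_jt}x_j\to0$. So the cost is infinite.
\end{proof}

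Now let the system be conformal with factor $c$, and put $\Psi=\Phi-cH$. Then $\Var(Lx)=c\Var(Gx)$, so \eqref{identity} and \eqref{entropy} give
\begin{equation}\label{confcost}
J_\Phi(x,p,u)=U_{ce}(x,p)+cH(p)+E\,\Psi(p(\infty))+\frac12E\int_0^\infty|u+\hat v|^2\,dt.
\end{equation}

\begin{lemma}\label{conformal}
Let the system be conformal with factor $c$ and $\Phi$ continuous. Then certainty equivalence holds at every $(x,p)$ iff $\Psi=\Phi-cH$ splits over the equivalence classes.
\end{lemma}

\begin{proof}
If $\Psi$ splits, certainty equivalence follows from \eqref{confcost} and Lemma \ref{indep}.

We prove the converse by induction on the number of regimes. There is nothing to prove if there is only one class. So assume the system is not neutral, and take $r,g,a$ as in \eqref{r}. By \eqref{confcost}, $\rho=R-cH$ is bounded. Apply Lemmas \ref{first} and \ref{second} with $Z=X_0$. Since $\Var(a)=c\Var(g)$, \eqref{LgR} and \eqref{formulas} give $\L_g\rho=0$ on $X_0\times S^N_\circ$. Testing against a countable dense family of test functions of $p$, we get
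\begin{equation}\label{ae}
\L_g\rho(x,\cdot)=0\qquad\text{for almost every }x\in X_0.
\end{equation}

We have $\rho(0,\cdot)=\Psi$, since from $x=0$ the control \eqref{ce} leaves the state and the posterior at rest. To carry \eqref{ae} to $x=0$, we use optimality again. For $x\in X_0$ there are continuous deterministic controls on $[0,1]$, linear in $x$, one steering $x$ to $0$ and one steering $0$ to $x$. For both, the running cost on $[0,1]$ is $O(|x|^2)$, and by \eqref{filter} so is $E|p(1)-p|^2$. So their transition operators, applied to any continuous function, converge to that function uniformly as $x\to0$. Below, $o(1)$ refers to $x\to0$ and is uniform in $p$.

Start at $(x,p)$, and compare \eqref{ce} with the first control followed by $u=0$. This gives $R(x,\cdot)\le\Phi+o(1)$, that is,
$$\rho(x,\cdot)\le\Psi+o(1).$$
Start at $(0,p)$, and compare \eqref{ce} with the second control followed by \eqref{ce}. If $\Gamma_x$ is the transition operator of the second control, this gives $\Phi\le\Gamma_xR(x,\cdot)+o(1)$. Hence
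$$\Psi-o(1)\le\Gamma_x\rho(x,\cdot)\le\Gamma_x\Psi+o(1)=\Psi+o(1).$$
Let $x\to0$ through points satisfying \eqref{ae}. By Lemma \ref{ops}, $\L_g$ annihilates each $\Gamma_x\rho(x,\cdot)$. Therefore $\L_g\Psi=0$.

By Lemma \ref{liouville}, $\Psi$ splits over the level sets of $j\mapsto g_j$. Each level set $I$ is a union of equivalence classes by \eqref{equiv}, and is a proper subset because $g$ is not constant. Regimes of prior probability zero affect neither the cost nor \eqref{ce}. So certainty equivalence holds everywhere for the conformal system indexed by $I$, with $\Phi$ restricted to the corresponding face. By induction, $\Psi$ splits on that face over the classes contained in $I$. Combining the two splittings completes the proof.
\end{proof}

\begin{theorem}\label{main}
Let $N\ge2$, let $(A_j,B_j,C_j)$ be minimal and $G_j$ arbitrary, and let $\Phi$ be continuous on $S^N$. The control \eqref{ce} has finite cost and minimizes \eqref{cost} at every $(x,p)$ if and only if at least one of the following holds.
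\begin{enumerate}
\item[(a)] The system is neutral and every $(A_j,G_j)$ is detectable.
\item[(b)] The system is conformal with some factor $c>0$, and $\Phi-cH$ splits over the equivalence classes.
\end{enumerate}
In both cases, the cost of any admissible control exceeds the optimal cost by $\frac12E\int_0^\infty|u+\hat v|^2dt$.
\end{theorem}

\begin{proof}
Combine Theorem \ref{rigid} with Lemmas \ref{neutral} and \ref{conformal}. The last statement follows from Lemma \ref{indep}, together with \eqref{identity} in case (a) and \eqref{confcost} in case (b).
\end{proof}

\begin{corollary}
For $\Phi=0$, certainty equivalence holds everywhere iff (a) holds. For $\Phi=H$, it holds everywhere iff (a) holds or the system is conformal with factor $1$. If no two regimes are equivalent and $\Phi$ is continuous, it holds everywhere iff the system is conformal with some factor $c$ and $\Phi-cH$ is affine. The optimal cost in this last case is $U_{ce}+\Phi$.
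\end{corollary}

\begin{proof}
Since $H(p)-\sum_Ip(I)H(p^I)=-\sum_Ip(I)\log p(I)$, a nonzero multiple of $H$ splits only when there is one class. A conformal system with one class satisfies (a), because $A_j-\sqrt c\,B_jFG_j$ is stable. This gives the first two statements. The rest follows from \eqref{split}, \eqref{confcost}, and $E\,p(\infty)=p$.
\end{proof}

The hypothesis of Theorem \ref{rigid} does not restrict $\Phi$. Take scalar regimes with $A_j=B_j=1$, distinct $C_j>0$, and $G_j=K_j$. This system is conformal with factor $1$, and no two regimes are equivalent. Let the $x_j$ be distinct. Since $x_j(t)-x_k(t)=e^t(x_j-x_k)$, under any control of finite cost $\theta$ is the only index with $x_j(t)\to0$. Hence $p(\infty)=\delta_\theta$. By \eqref{confcost}, certainty equivalence holds on this open dense set for every penalty, including $\Phi=0$.

\section{Process Noise}
\label{noise}

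Fix $T<\infty$, matrices $Q_j\ge0$, and smooth $n_j\times o$ matrix functions $M_j(t)$ on $[0,T]$. Starting from $(x,p)$ at a time $s\in[0,T)$, replace \eqref{model} by
\begin{equation}\label{bank}
dx_j=(A_jx_j+B_ju)\,dt+M_j(t)(dy-G_jx_j\,dt),\qquad dy=G_\theta x_\theta\,dt+dw,
\end{equation}
and replace \eqref{cost} by
\begin{equation}\label{cost2}
\frac12E\left(\int_s^T\left(|C_\theta x_\theta|^2+|u|^2\right)dt+\inner{Q_\theta x_\theta(T)}{x_\theta(T)}\right)+E\,\Phi(p(T)).
\end{equation}
This is the innovations form of the multiple model LQG problem \cite{DUL,Ma}. There each regime has a Gaussian initial state and is driven by white noise, $x_j$ is its Kalman estimate, and $M_j$ is its filter gain.

Let $K_j(t)$ solve \eqref{ric} with $-\dot K_j$ on the left and $K_j(T)=Q_j$, and use $L_j(t)=B_j^*K_j(t)$ in \eqref{ce}. Then $L_j(t)$ is real analytic. By minimality, $K_j(t)>0$ and $L_j(t)\ne0$ for $t<T$. Equivalence now means that \eqref{equiv} holds for all $t$. Conformality means that \eqref{conf} holds for all $t$ with one constant $c>0$.

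\begin{theorem}\label{lqg}
Consider \eqref{bank}, \eqref{cost2}, with $N\ge2$ minimal regimes. If certainty equivalence holds on a nonempty open set of $(s,x,p)$ for some bounded Borel $\Phi$, then the system is neutral or conformal. If $\Phi$ is continuous, certainty equivalence holds at every $(s,x,p)$ iff the system is neutral, or is conformal with factor $c$ and $\Phi-cH$ splits over the equivalence classes.
\end{theorem}

\begin{proof}
{\em The excess cost.} Use the feedback $u=e-\hat v$ under Wiener measure. Integration by parts and Gronwall's inequality bound $|x(t)|$ by a constant times $1+\max_{s\le t'\le t}|y(t')-y(s)|$. So the $\ell_j$ are martingales, by Bene\v s' linear growth criterion \cite[Corollary 3.5.16]{KS}, and the controls in the proof of Lemma \ref{first} are admissible. Under $P$ and \eqref{ce}, the drift of $x$ is $O(|x|)$ and its noise is $M\,dw$. Hence $E\sup_t|x(t)|^2=O(1+|x|^2)$, and
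$$R(s,x,p)=E\int_s^Th\,dt+E\,\Phi(p(T))$$
is locally bounded.

Only controls with $E\int_s^T|u|^2dt<\infty$ have finite cost. For these, Ito's formula applied to $\inner{K_\theta x_\theta}{x_\theta}$ gives \eqref{identity} on $[s,T]$, with $U_{ce}$ replaced by
$$\frac12\sum_jp_j\left(\inner{K_j(s)x_j}{x_j}+\int_s^T\tr(M_j^*K_jM_j)\,dt\right).$$
In the conformal case, \eqref{confcost} follows with the same changes.

{\em Sufficiency.} It is enough to check Lemma \ref{indep}. Write $x=x^0+x^u$, where $\dot x^u=Ax^u+Bu$ and $x^u(s)=0$. If $j\sim k$, then $G_jx_j^u=G_kx_k^u$ and $L_jx_j^u=L_kx_k^u$. So on the event $\theta=k$,
$$dx_j^0=A_jx_j^0\,dt+M_j\left(dw+(G_kx_k^0-G_jx_j^0)\,dt\right),\qquad j\sim k.$$
This is a closed linear system that does not involve $u$. Thus the differences $z_j-z_k$ and $v_j-v_k$ within the class of $\theta$ are fixed functions of $(\theta,w)$, which is all that the proof of Lemma \ref{indep} requires.

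{\em Rigidity.} Treat time as a coordinate. Since $dy=d\nu+\hat z\,dt$, the generator under \eqref{ce} is $\partial_t+\A+\M_{Gx}+\mathcal Q$. Here $\mathcal Q$ is a second order operator in $x$ whose coefficients depend only on $t$, and
$$\M_zf=\sum_j\inner{M_j(\hat z-z_j)}{\nabla_jf}+\sum_{j,k}p_k\inner{M_j(z_k-\hat z)}{\nabla_j\frac{\partial f}{\partial p_k}},$$
with $\nabla_j$ the gradient in $x_j$. Adding $e$ to the control again adds $\partial_{Be}$ to the generator. So the proof of Lemma \ref{first} gives, on an open set where certainty equivalence holds,
\begin{equation}\label{system2}
\partial_{Be}R=0,\qquad \left(\partial_t+\L_{Gx}+\inner{Ax}{\nabla}+\M_{Gx}+\mathcal Q\right)R+h=0.
\end{equation}
The operator $\M_z$ is linear in $z$ and vanishes for constant $z$. By Euler's relation, it lifts to
$$\sum_{j,k}\inner{M_jz_k}{\nabla_j}D_k-\sum_j\inner{M_jz_j}{\nabla_j}.$$
These coefficients do not depend on $\xi$, so $\M_z$ commutes with every $\L_g$.

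Assume the system is not neutral. Choose the least $m$, and an $e$, such that $GA^mBe$ and $L(t)A^mBe$ are not both constant tuples for some $t$. Define $r$, $g$, $a(t)$ by \eqref{r}. The only new term in \eqref{once} is $\M_{Gb}R$. It vanishes when $Gb$ is constant, and it is annihilated by $\partial_b$ when $\partial_bR=0$. Hence $\L_gR=-\frac12\Var(a(t))$, as in Lemma \ref{second}. If $g$ were constant, $a(t)$ would be a constant tuple for $t$ in an interval, hence for all $t$ by analyticity. So $g$ is not constant.

Apply $\L_g$ to \eqref{system2}. Since $\L_gR$ does not depend on $x$, we get
$$\partial_t\Var(a)=\|\Cov(a,Gx)\|^2-\|\Cov(Lx,g)\|^2.$$
By analyticity this holds for all $(t,x,p)$. Setting $x=0$ shows that $\Var(a)$, and therefore each $|a_l-a_n|$, is independent of $t$. Thus \eqref{cov} holds for every $t$. The algebra in the proof of Theorem \ref{rigid} then gives \eqref{conf}, and the factor \eqref{c} is independent of $t$.

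{\em The penalty.} Suppose the system is conformal and not neutral, $\Phi$ is continuous, and certainty equivalence holds everywhere. Put $\Psi=\Phi-cH$. Then $\rho=R-cH=E\,\Psi(p(T))$ is bounded and satisfies $\L_g\rho=0$. By \eqref{filter} and the moment bound, $\rho(s,x,p)\to\Psi(p)$ as $s\to T$. Hence $\L_g\Psi=0$. Lemma \ref{liouville} and the induction that ends the proof of Lemma \ref{conformal} show that $\Psi$ splits.
\end{proof}

\section{Explicit Solutions}
\label{explicit}

We return to \eqref{model}, \eqref{cost}, with $\Phi=H$ and optimal cost $V$. The Bellman equation is
\begin{equation}\label{bellman}
\L_{Gx}f+\frac12\sum_jp_j|C_jx_j|^2+\inner{Ax}{\nabla f}-\frac12|B^*\nabla f|^2=0,
\end{equation}
and $f$ is a supersolution if the left side is nonpositive. The next result is the form that Theorems 7.3 and 7.4 of \cite{H} take when no $G_j$ is assumed surjective.

\begin{theorem}
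The function $U_{ce}+H$ solves \eqref{bellman} iff the system is conformal with factor $1$. It is a supersolution iff there is a map $F:\R^o\to\R^i$, not necessarily linear, with Lipschitz constant at most one and $F(G_jx_j)=L_jx_j$ for all $j$ and $x_j$.
\end{theorem}

\begin{proof}
By \eqref{ric} and \eqref{formulas}, the left side of \eqref{bellman} is $\frac12(\Var(Lx)-\Var(Gx))$. Letting $p$ concentrate on two points, we see that this is always nonpositive iff
$$|L_jx_j-L_kx_k|\le|G_jx_j-G_kx_k|,\qquad j\ne k,$$
and that it vanishes identically iff equality always holds. Equality is \eqref{conf} with $c=1$. The inequality with $x_k=0$ gives $|L_j(x_j-x_j')|\le|G_j(x_j-x_j')|$. So it holds iff $G_jx_j\mapsto L_jx_j$ is a well defined map on the union of the ranges of the $G_j$, with Lipschitz constant at most one. By Kirszbraun's theorem \cite{K}, such a map extends to $\R^o$ with the same constant.
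\end{proof}

Nonlinear maps are needed here. Take three scalar regimes with $A_j=B_j=C_j=1$, so that $L_j=K=1+\sqrt2$. Let $G_1,G_2,G_3$ be vectors in $\R^2$ of length $2K$ with sum zero. Then, for $j\ne k$,
$$|G_jx_j-G_kx_k|^2-|L_jx_j-L_kx_k|^2=3K^2(x_j+x_k)^2\ge0.$$
But no linear $F$ satisfies $FG_j=K$ for all $j$.

Finally, it is conjectured in \cite[\S2]{H} that, when some linear $F$ makes every $A_j-B_jFG_j$ stable, $V$ is the only nonnegative viscosity solution of \eqref{bellman} with $f(0,p)=H(p)$. The same uniqueness is asserted there for classical solutions. Take two scalar regimes,
$$(A_1,B_1,C_1,G_1)=(1,1,\sqrt8,1),\qquad (A_2,B_2,C_2,G_2)=(-1,1,\sqrt3,0),$$
for which $F=2$ is stabilizing, and let
$$f(x,p)=2p_1x_1^2+p_2\left(\frac32x_1^2+\frac34(x_1-x_2)^2\right)+H(p).$$
This function is nonnegative, has the same regularity as $U_{ce}+H$, and equals $H$ at $x=0$. The first term of \eqref{bellman} is $-\frac12p_1p_2x_1^2$. The others sum to
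$$\frac12\left(16p_1+9p_2-(4p_1+3p_2)^2\right)x_1^2=\frac12p_1p_2x_1^2.$$
So $f$ is a solution. At $x=(1,0)$ and $p=\delta_2$ we have $f=9/4$, while the control $u=0$ shows that $V=0$. The two functions also differ at interior $p$ near $\delta_2$, because $V$ is at most a constant times $\sum_jp_j|x_j|^2+H(p)$ by \cite[Theorem 6.2]{H}. Uniqueness fails because finite cost sends only $x_\theta(t)$ to zero, and not the whole ensemble $x(t)$. The identity $V=U_{ce}+H$ for systems that are conformal with factor $1$ is unaffected, since it follows directly from \eqref{confcost}.

\end{document}
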